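\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\E{\mathbf E}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Confidence Sets in Random--Field Filtering:\\ the Exact Threshold for Erasures with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real--valued stationary Gaussian signal on $\Z^d$ is observed through a stationary erasure channel of unknown statistics. Let $|S|$ be the measure of the spectrum of the signal and $p$ the fraction of samples that are not erased. It is shown that the smallest confidence set for the signal has dimension $\max(|S|-p,0)$ per sample, and that the signal is recovered exactly if and only if $p\ge|S|$. This holds in every dimension, for every measurable spectrum, and for a class of channels that need not have any mixing property. For $d\ge2$ the class includes occlusion by an arbitrary ergodic random subset of $\R^d$, for almost every orientation of the grid. The proof rests on a gap theorem for Fourier series in several variables, obtained by reduction modulo primes: a set of samples can be stably restored in the presence of every spectral gap if and only if it has uniform density zero along every lattice direction.
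\end{abstract}

\section{Introduction}

When a signal cannot be recovered from its noisy version, one may ask for a small set that contains it with a prescribed probability. B.~Ryabko and D.~Ryabko \cite{RR} introduced such confidence sets for stationary ergodic time series over a finite alphabet, and proved that their optimal growth rate is the conditional entropy $h(X|Z)$. They observed that for an erasure channel the construction does not need the statistics of the channel. They also asked what happens for multi--dimensional signals, such as images and video, and for real--valued ones.

This paper treats erasure channels for Gaussian signals that are both multi--dimensional and real--valued. The construction of \cite{RR} carries over easily. The difficulty is to find the size of the resulting set, and in particular to decide when it shrinks to a point. A signal whose spectrum is a subset $S$ of the torus $\T^d=\R^d/\Z^d$ has $|S|$ degrees of freedom per sample (see \cite{GK} for $d=1$). If a fraction $p$ of the samples survives, at least $|S|-p$ of them remain undetermined. The question is whether more are lost when the erasures have memory.

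An example shows that they can be. Let $d=2$ and $S=\{\xi:|\xi_2|\le1/4\}$, with a constant spectral density on $S$, so that the columns of the image are independent half--band sequences. Erase each column with probability $0.4$. Then $p=0.6$ exceeds $|S|=0.5$, but nothing can be learned about an erased column, and $0.2$ degrees of freedom per sample remain. Now turn the same pattern of stripes by an angle, and erase the pixels that it covers. Our results imply that for almost every angle the image is recovered exactly. The same is true if the stripes are replaced by any ergodic random set covering at most half of the plane, and $S$ by any spectrum of measure $1/2$.

The main result, Theorem~\ref{th:main}, is that the optimal confidence set has dimension exactly
$$\max(|S|-p,\,0)$$
per sample, for every $S$ and for all erasure channels in a class that we call admissible. It contains the channels obtained by sampling a stationary process with at least one continuous coordinate, provided each nonzero lattice shift is ergodic. The second result, Theorem~\ref{th:gap}, is the main tool. It says that the support of a sequence on $\Z^d$ with a spectral gap must be dense along some lattice lines. This gives a complete description of the subsets of $\Z^d$ whose exponentials form a Riesz sequence on every open set.

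These questions are closely connected with sampling theory. Landau \cite{Landau} proved that density at least $|S|$ is necessary for stable recovery. When $S$ is an interval, density conditions are also sufficient \cite{Kahane,Levinson}, but for general spectra they are not. Specially designed sets that work for all spectra of smaller measure, in various classes, were found in \cite{OU,MM} and recently in \cite{BFLT}. For random sets, completeness at the critical density was proved in \cite{Lyons,Ghosh} for determinantal processes whose kernel is matched to $S$. Memoryless erasures of a Gaussian time series are studied in \cite{TVCS}. Theorem~\ref{th:gap} is classical for $d=1$ \cite{Kahane,Levinson}. For $d>1$, the closest results we know concern sets whose points become far apart \cite{Kahane} and the lattice points of a paraboloid \cite{Jaffard,Komornik}.

\section{The confidence sets and their properties}

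The signal $X=(X_n)_{n\in\Z^d}$ is a real centered stationary Gaussian field with a known bounded spectral density $\sigma$. Its spectrum is $S=\{\sigma>0\}$. The set $\Lambda\subset\Z^d$ of unerased positions is stationary, ergodic and independent of $X$. It is defined on a probability space with measure--preserving shifts $\tau^v$, $v\in\Z^d$. We write $\dens\Lambda=P\{0\in\Lambda\}=p$. The observation is
$$Z_n=\begin{cases}X_n&\text{if }n\in\Lambda,\\ *&\text{otherwise.}\end{cases}$$

Let $Q_t=\{1,\dots,t\}^d$ and $N=t^d$. Given $Z$ on $Q_t$, the signal on $Q_t$ is Gaussian with some mean $m_t$ and covariance matrix $C_t$. Neither depends on the distribution of $\Lambda$. As in \cite{RR}, the confidence set of level $\gamma\in(0,1)$ consists of the most likely signals:
$$\Psi_\gamma^t=\{m_t+C_t^{1/2}u:\ \|u\|^2\le q\},$$
where $q$ is the $\gamma$--quantile of the $\chi^2$ distribution with $\operatorname{rank}C_t$ degrees of freedom. The size of a set $\Phi\subset\R^{Q_t}$ at resolution $\eta$ is the least number $\mathcal N_\eta(\Phi)$ of Euclidean balls of radius $\eta\sqrt N$ that cover it.

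To describe this size we need some notation. Put $\hat f(\xi)=\sum_nf(n)e^{-2\pi in\cdot\xi}$, let $e_n$ be the standard basis of $\ell^2=\ell^2(\Z^d)$, and let $|n|$ be the maximum norm. For any measurable $S\subset\T^d$ let $B_S=\{f\in\ell^2:\hat f=0\text{ outside }S\}$, and
$$V(S,\Lambda)=\{f\in B_S:f=0\text{ on }\Lambda\},\qquad U(S,\Lambda)=\{g\in\ell^2(\Lambda):\hat g=0\text{ on }S\}.$$

A random closed subspace of $\ell^2$, or a random operator, is called stationary if it is measurable and $\tau^v$ acts on it by translation. The (von Neumann) dimension of a stationary subspace $H$ is $\dim H=\E\|P_He_0\|^2$, where $P_H$ is the orthogonal projection. Thus $\dim B_S=|S|$ and $\dim\ell^2(\Lambda)=\dens\Lambda$. If $H'\subset H$, then $\dim H'\le\dim H$, with equality only if $H'=H$ a.s. For a bounded stationary operator $W$,
\begin{equation}\label{eq:rn}
\dim H=\dim(H\cap\ker W)+\dim\overline{WH}.
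\end{equation}
Indeed, stationarity gives $\E\|Je_0\|^2=\E\|J^*e_0\|^2$ for the partial isometry $J$ in the polar decomposition of $WP_H$.

Define the rank $r(S,\Lambda)=\dim\overline{1_\Lambda B_S}$. The kernel of $1_\Lambda$ on $B_S$ is $V(S,\Lambda)$, and the orthogonal complement of $1_\Lambda B_S$ in $\ell^2(\Lambda)$ is $U(S,\Lambda)$. Hence
\begin{equation}\label{eq:rank}
r(S,\Lambda)=|S|-\dim V(S,\Lambda)=\dens\Lambda-\dim U(S,\Lambda).
\end{equation}
For $F\subset S$, applying (\ref{eq:rn}) to the projection of $V(S,\Lambda)$ into $B_{S\setminus F}$ gives
\begin{equation}\label{eq:lip}
0\le r(S,\Lambda)-r(F,\Lambda)\le|S\setminus F|.
\end{equation}

The first two theorems use standard arguments. They reduce the problem to computing the rank.

\begin{theorem}\label{th:size}
Let $\kappa=|S|-r(S,\Lambda)$. For every $\gamma\in(0,1)$ and every $t$, the set $\Psi_\gamma^t$ contains the signal with conditional probability $\gamma$ (or $1$, if $C_t=0$). With probability 1,
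\begin{equation}\label{eq:size}
\lim_{\eta\to0}\ \limsup_{t\to\infty}\left|\frac{\log\mathcal N_\eta(\Psi_\gamma^t)}{t^d\log(1/\eta)}-\kappa\right|=0.
\end{equation}
The field $X$ is a.s.\ determined by the field $Z$ if and only if $\kappa=0$.
\end{theorem}

\begin{proof}
The coverage holds by construction. Let $C$ be the conditional covariance operator of $X$ given all of $Z$.

\begin{lemma}\label{l:eig}
The closure of the range of $C$ has dimension $\kappa$. The empirical distribution of the eigenvalues of $C_t$ converges a.s.\ to a nonrandom law $\nu$ with $\nu((0,\infty))=\kappa$.
\end{lemma}

To prove the lemma, let $\Gamma$ be the Fourier multiplier $\sqrt\sigma$, so that $X$ is the image of white noise under $\Gamma$. Then $C=\Gamma P_H\Gamma$, where $H=\{u\in B_S:1_\Lambda\Gamma u=0\}$. Since $\Gamma B_S$ is dense in $B_S$, (\ref{eq:rn}) gives $\dim H=\kappa$. Since $\Gamma$ is injective on $B_S$, the closure $\overline{\Gamma H}$ of the range of $C$ has the same dimension. Define $\nu$ by $\int g\,d\nu=\E\langle g(C)e_0,e_0\rangle$. Then $\nu((0,\infty))=\kappa$.

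Let $C_t'$ be the restriction of $C$ to $Q_t$. The ergodic theorem, applied to $\sum_{|y|>\ell}|C(n,n+y)|^2$ with $\ell$ large, shows that the squared Hilbert--Schmidt norm of $1_{Q_t^c}C1_{Q_t}$ is $o(N)$. Therefore, for each $k$,
$$\tr(C_t')^k=\sum_{n\in Q_t}C^k(n,n)+o(N)=N\int s^k\,d\nu(s)+o(N).$$
Next, $C_t-C_t'$ is nonnegative definite. The conditional variance of $X_n$ given the observations within distance $\ell$ of $n$ decreases to $C(n,n)$ as $\ell\to\infty$. By the ergodic theorem again, $\tr(C_t-C_t')=o(N)$. So $C_t$ and $C_t'$ have the same limiting eigenvalue distribution $\nu$, and the lemma is proved.

The last claim of the theorem follows, since $X$ is determined by $Z$ exactly when $C=0$. To bound the size, note that $q\le2N$ for large $t$. Let $k$ be the number of eigenvalues of $C_t$ that are at least $\eta^2/8$. The set $\Psi_\gamma^t$ lies within $\eta\sqrt N/2$ of a $k$--dimensional ball of radius $(2N\sup\sigma)^{1/2}$. Hence $\mathcal N_\eta(\Psi_\gamma^t)\le(c/\eta)^k$ for $\eta<1$, where $c$ depends only on $\sigma$. By the lemma, $\limsup k/N\le\kappa$. This gives the upper bound in (\ref{eq:size}). The lower bound is a special case of the next theorem.
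\end{proof}

\section{Optimality of the confidence set}

\begin{theorem}\label{th:opt}
Let $\Phi^t$ be any sets that contain the signal on $Q_t$ with conditional probability at least $\gamma>0$, given $Z$ on $Q_t$. Then, with probability 1,
$$\liminf_{\eta\to0}\ \liminf_{t\to\infty}\frac{\log\mathcal N_\eta(\Phi^t)}{t^d\log(1/\eta)}\ge\kappa.$$
\end{theorem}

\begin{proof}
We may assume $\kappa>0$. Fix $s\in(0,1)$ with $\nu((s,\infty))>0$, and let $k$ be the number of eigenvalues of $C_t$ above $s$. The projection of the signal on their eigenspace has conditional density at most $(2\pi s)^{-k/2}$. A $k$--dimensional ball of radius $\eta\sqrt N$ has volume at most $(2\pi e\eta^2N/k)^{k/2}$. Thus
$$\log\mathcal N_\eta(\Phi^t)\ge\log\gamma+k\log\frac1\eta-\frac k2\log\frac{eN}{sk}.$$
The last term is $O(N)$ uniformly in $\eta$, and $\liminf k/N\ge\nu((s,\infty))$ by Lemma~\ref{l:eig}. Let $t\to\infty$, then $\eta\to0$, then $s\to0$.
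\end{proof}

\section{Erasures that are sparse along lines}

Let $I_\epsilon=(-\epsilon,\epsilon)^d\subset\T^d$. We say that $h\in\ell^2$ has \emph{gap $\epsilon$} if $\hat h=0$ on $I_\epsilon$. For $D\subset\Z^d$ and $v\in\Z^d\setminus\{0\}$, the uniform density of $D$ along $v$ is
$$d_v(D)=\lim_{\ell\to\infty}\frac1\ell\max_{x\in\Z^d}\#\{0\le j<\ell:x+jv\in D\}.$$
The limit exists by subadditivity. Call $D$ \emph{restorable} for an open set $O\subset\T^d$ if, for some $c>0$,
\begin{equation}\label{eq:riesz}
\int_O|\hat h|^2\ge c\|h\|^2\qquad\text{for all }h\in\ell^2(D).
\end{equation}
If $\hat f=0$ on $O$, then (\ref{eq:riesz}) gives $c\|1_Df\|^2\le\|1_{D^c}f\|^2$. So the values of $f$ on $D$ are stably determined by the others.

\begin{theorem}\label{th:gap}
For every $d$ and $\epsilon\in(0,1/4]$ there are $K$ and $\delta>0$ such that:
\begin{enumerate}
\item[(a)] If $d_v(D)\le\delta$ whenever $0<|v|\le K$, then $D$ is restorable for $I_{2\epsilon}$.
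\item[(b)] If $D$ is a stationary random set, $\tau^v$ is ergodic for every $v\ne0$, and $\dens D\le\delta$, then a.s.\ no nonzero $h\in\ell^2(D)$ has gap $\epsilon$.
\end{enumerate}
Moreover, a set $D\subset\Z^d$ is restorable for every nonempty open set if and only if $d_v(D)=0$ for all $v\ne0$.
\end{theorem}

The last condition holds, for instance, for the lattice points of any algebraic hypersurface that contains no line. By Szemer\'edi's theorem it holds for any set without arbitrarily long arithmetic progressions.

The theorem will be deduced from the following lemma.

\begin{lemma}\label{l:core}
There are integers $A,K$ and a number $\beta>0$, depending only on $d$ and $\epsilon$, with the following property. Let $h\ne0$ have gap $\epsilon$, and put
$$Y_t=\{x\in\Z^d:|x|\le t,\ |h(x)|\ge e^{-t}\}.$$
Then for infinitely many integers $t$ there is $v$, $0<|v|\le K$, such that at least $\beta|Y_{At}|$ points of $Y_{At}$ lie on lines $x+\Z v$ containing more than $\beta t$ points of $Y_{At}$.
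\end{lemma}

The idea is that a gap produces many approximate linear relations among the values of polynomials on $Y_{At}$. Integrality turns them into exact relations, and reduction modulo a prime turns these into congruences between points. Integrality is used to control small singular values as in L\"uck's approximation theorem \cite{Luck}. Bounding a rank by reduction modulo a prime is familiar from proofs of Chebotar\"ev's theorem \cite{Tao}. The last step is the Schnirelmann--Romanov use of the sieve.

\begin{proof}[Proof of Lemma~\ref{l:core}]
Put $A=\lceil e^{d+4}/\epsilon\rceil$, $A_1=2A^d$ and $\theta=1/(8A_1)$. Choose $\mu\in(0,1/(4d)]$ so small that $(2eA/\mu)^{d\mu}\le e^\theta$, and put $K=\lceil4A/\mu\rceil$.

The sets $Y_t$ increase, are eventually nonempty, and have at most $(2t+1)^d$ points. So $|Y_{A^j}|$ cannot grow like $A_1^j$, and for infinitely many $t$
\begin{equation}\label{eq:doub}
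0<|Y_{At}|\le A_1|Y_t|.
\end{equation}
Fix a large such $t$, write $Y=Y_{At}$, and let $m$ be any prime in $[\mu t/2,\mu t]$. All estimates below are uniform in $m$.

\medskip\noindent\emph{Step 1: an almost vanishing bilinear form.}
For $i\in\{0,\dots,m-1\}^d$ put
$$b_i(x)=\prod_{k=1}^d\binom{x_k}{i_k},\qquad w(x)=\prod_{k=1}^d\left(\frac{\sin(\epsilon x_k/t)}{\epsilon x_k/t}\right)^{t}.$$
The polynomials $b_i$ take integer values on $\Z^d$. If $|x|\le\rho$ for an integer $\rho\ge m$, then $|b_i(x)|\le\binom{\rho+m}{m}^d\le(2e\rho/m)^{dm}$. By the choice of $\mu$ and $A$, writing $u=|x|/(At)$, we get
\begin{align*}
|b_i(x)|&\le e^{\theta t}, & |w(x)|&\le1 &&\text{if }u\le1,\\
|b_i(x)|&\le e^{\theta t}u^{t/4}, & |w(x)|&\le e^{-(d+4)t}u^{-t} &&\text{if }u>1.
\end{align*}
Also, $w(x)\ge e^{-dt}$ for $|x|\le t$.

The function $wb_ib_j$ is integrable on $\R^d$, and its Fourier transform is supported in $[-\epsilon/2\pi,\epsilon/2\pi]^d$. By Poisson summation its restriction to $\Z^d$ belongs to $B_{I_\epsilon}$. Hence
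\begin{equation}\label{eq:orth}
\sum_{x\in\Z^d}h(x)w(x)b_i(x)b_j(x)=0.
\end{equation}
Let $M$ be the integer matrix $(b_i(x))$, with rows indexed by $x\in Y$ and columns by $i$. Let $\Delta$ be the diagonal matrix with entries $h(x)w(x)$, $x\in Y$. By (\ref{eq:orth}), the $(i,j)$ entry of $M^\top\Delta M$ is minus the same sum taken over $x\notin Y$. For such $x$, either $|h(x)|<e^{-At}\le e^{-(d+4)t}$ and $u\le1$, or $u>1$. So each entry is $O(t^de^{(2\theta-d-4)t})$. The matrix has order $m^d\le t^d$, so for large $t$
\begin{equation}\label{eq:small}
\|M^\top\Delta M\|<e^{-(d+3)t}.
\end{equation}

\noindent\emph{Step 2: many small singular values.}
Let $W\subset\mathbb C^Y$ be spanned by the left singular vectors of $M$ with singular values at least $e^{-t}$, and let $a$ be its dimension. Since $M$ is real, $W$ is closed under conjugation. Each $y\in W$ equals $Mz$ for some $z$ with $\|z\|\le e^t\|y\|$. We claim that
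\begin{equation}\label{eq:codim}
|Y|-a\ge|Y_t|/2.
\end{equation}
Otherwise, counting linear conditions gives $y\ne0$ supported on $Y_t$ with $y\in W$ and $\Delta y\in W$. Then (\ref{eq:small}) yields
$$\|\Delta y\|^2=y^\top\Delta\,\overline{\Delta y}<e^{-(d+1)t}\|y\|\,\|\Delta y\|.$$
This is impossible, since $|hw|\ge e^{-(d+1)t}$ on $Y_t$.

\medskip\noindent\emph{Step 3: many congruent points.}
Let $k$ be the rank of $M$. The product of the squares of its nonzero singular values is the sum of the squares of its $k\times k$ minors, and so is at least $1$. For large $t$ all singular values are at most $e^{2\theta t}$, and $k-a$ of the nonzero ones are below $e^{-t}$. Thus $k-a\le2\theta|Y|$. With (\ref{eq:doub}) and (\ref{eq:codim}), this gives
$$|Y|-k\ge\frac{|Y|}{2A_1}-2\theta|Y|=\frac{|Y|}{4A_1}.$$

Since $m$ is prime, $b_i(x)\bmod m$ depends only on $x\bmod m$. The matrix $(b_i(x))$ with $x,i\in\{0,\dots,m-1\}^d$ is triangular with unit diagonal. So rows of $M$ whose points are distinct modulo $m$ are independent modulo $m$, and hence over $\mathbb Q$. Therefore $Y$ meets at most $k$ residue classes modulo $m$, and at least $|Y|/(4A_1)$ of its points share their class with another point. Two such points differ by $mv$ with $0<|v|\le2At/m\le K$.

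\medskip\noindent\emph{Step 4: averaging over the primes.}
Let $L=\mu t$, and let $\Pi$ be the set of primes in $[L/2,L]$. Put $\alpha=1/(8A_1(2K+1)^d)$. Step 3 applies to every $m\in\Pi$, so for some $v$ with $0<|v|\le K$,
\begin{equation}\label{eq:pairs}
\#\{(x,m)\in Y\times\Pi:x+mv\in Y\}\ge2\alpha|Y||\Pi|.
\end{equation}
We use three standard facts \cite{MV}, in which $\varphi$ is Euler's function and the constants are absolute. First, $|\Pi|\ge cL/\log L$ for large $L$. Second, for $j\ge1$ the number of pairs of primes up to $L$ with difference $j$ is $O\bigl(\frac{j}{\varphi(j)}\frac{L}{\log^2L}\bigr)$. Third, $\sum_{j\le L}(j/\varphi(j))^2=O(L)$.

Identify the part of $Y$ on a line $x+\Z v$ with a set $J\subset\Z$, and let $\rho(n)=\#\{m\in\Pi:n+m\in J\}$. The sum $\sum_{n\in\Z}\rho(n)^2$ counts the solutions of $b-b'=m-m'$ with $b,b'\in J$ and $m,m'\in\Pi$. Fix $b$. By the Cauchy--Schwarz inequality, the sum of $|b-b'|/\varphi(|b-b'|)$ over $b'\in J$ with $0<|b-b'|\le L$ is $O(\sqrt{|J|L})$. Hence, for an absolute $c_0$,
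$$\sum_{n\in\Z}\rho(n)^2\le|J||\Pi|+c_0|J||\Pi|^2\sqrt{|J|/L}.$$
The contribution of the line to (\ref{eq:pairs}) is therefore
$$\sum_{n\in J}\rho(n)\le|J||\Pi|\left(\frac1{|\Pi|}+c_0\sqrt{|J|/L}\right)^{1/2}.$$
Choose $\beta\in(0,\alpha]$ with $c_0\sqrt{\beta/\mu}\le\alpha^2/2$. For large $t$, the lines with $|J|\le\beta t$ contribute at most $\alpha|Y||\Pi|$ in total. Any other line contributes at most $|J||\Pi|$. So the other lines contain at least $\alpha|Y|$ points of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Take $A,K,\beta$ from Lemma~\ref{l:core} and put $\delta=\beta/(10A)$.

(a) A line $x+\Z v$ with $0<|v|\le K$ contains at most $(\delta+o(1))(2At+1)<\beta t$ points of $D\cap[-At,At]^d$. By the lemma, no nonzero $h\in\ell^2(D)$ has gap $\epsilon$. The same holds for every pointwise limit of translates of $D$, since it satisfies the same hypothesis.

We finish by Beurling's method of weak limits. Suppose that $h_k\in\ell^2(D)$ are unit vectors with $s_k=\int_{I_{2\epsilon}}|\hat h_k|^2\to0$. Take a unit vector $g$ with $\hat g$ smooth and supported in $I_\epsilon$, and put $h_{k,y}(n)=h_k(n+y)g(n)$. With $c_1=\sum_n|n|^2|g(n)|^2$,
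$$\sum_y\|h_{k,y}\|^2=1,\qquad\sum_{y,n}|n|^2|h_{k,y}(n)|^2=c_1,\qquad\sum_y\int_{I_\epsilon}|\hat h_{k,y}|^2\le s_k.$$
The last bound holds because $\hat h_{k,y}$ on $I_\epsilon$ depends only on $\hat h_k$ on $I_{2\epsilon}$. By Markov's inequality, some $h_{k,y}$, normalized to a unit vector $f_k$, satisfies $\sum_n|n|^2|f_k(n)|^2\le3c_1$ and $\int_{I_\epsilon}|\hat f_k|^2\le3s_k$. A subsequence of $f_k$ converges in $\ell^2$ to a unit vector with gap $\epsilon$, supported on a limit of translates of $D$. This is a contradiction.

(b) Let $H=U(I_\epsilon,D)$ and suppose that $\dim H>0$. For some $a>0$ the set $G=\{x:\langle P_He_x,e_x\rangle\ge a\}$ has positive density. Fix a realization for which the ergodic averages used below converge. With independent standard complex Gaussian variables $\zeta_y$, put
$$h=\sum_y(1+|y|)^{-d-1}\zeta_yP_He_y\in H.$$
For $x\in G$ the variance of $h(x)$ is at least $a^2(1+|x|)^{-2d-2}$. By the Borel--Cantelli lemma we can choose $h$ with $|h(x)|\ge e^{-|x|}$ at all but finitely many $x\in G$. Then $|Y_t|\ge c_2t^d$ for large $t$, with $c_2>0$.

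By Lemma~\ref{l:core}, for some $v$ with $0<|v|\le K$ and infinitely many $t$, at least $\beta c_2t^d$ points $x$ with $|x|\le At$ satisfy
$$\frac1{4At+1}\sum_{|j|\le2At}1_D(x+jv)>\frac{\beta}{5A}=2\delta.$$
Fix $\ell$ and put $u_\ell(x)=\bigl|\ell^{-1}\sum_{0\le j<\ell}1_D(x+jv)-\dens D\bigr|$. For large $t$, the average of $u_\ell$ over each of these segments is at least $\delta/2$. Summing over $x$ gives
$$\sum_{|y|\le(2K+1)At}u_\ell(y)\ge\beta c_2\delta t^d/2.$$
By the ergodic theorem, $\E u_\ell(0)$ is bounded below by a positive number independent of $\ell$. But $\E u_\ell(0)\to0$, because $\tau^v$ is ergodic.

It remains to prove the last statement. Sufficiency follows from (a), since (\ref{eq:riesz}) is invariant under translations of $O$. For necessity, let (\ref{eq:riesz}) hold for $O=I_\epsilon$, and fix $v$. The map $\xi\mapsto v\cdot\xi$ preserves Haar measure and sends $I_\epsilon$ into an arc $I$ of length at most $2d|v|\epsilon$. Suppose that $\ell$ consecutive points of a line $x+\Z v$ include $k$ points of $D$. By (\ref{eq:riesz}), the $\ell\times\ell$ Toeplitz matrix with symbol $1_I$ has $k$ eigenvalues that are at least $c$. Szeg\H o's distribution theorem \cite{GS} gives $k\le(|I|+o(1))\ell$. So $d_v(D)\le2d|v|\epsilon$, and $\epsilon$ is arbitrary.
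\end{proof}

\section{Erasure channel with unknown statistics}

We now compute the rank. Call a stationary random subset of $\Z^d$ \emph{flexible} if it can be realized on a probability space with two properties:
\begin{enumerate}
\item[(F1)] $\tau^v$ is ergodic for every $v\ne0$;
\item[(F2)] there are ergodic measure--preserving maps $R_1,R_2,\dots$, commuting with the shifts, such that $P(\mathcal E\,\triangle\,R_k^{-1}\mathcal E)\to0$ for every event $\mathcal E$.
\end{enumerate}
Call an ergodic $\Lambda$ \emph{admissible} if every random set of zero entropy that is a stationary function of $\Lambda$ is flexible. A stationary function of a flexible set is flexible, so flexible sets are admissible. The following channels are covered.

\begin{enumerate}
\item \emph{Sampled processes.} Let $\Lambda=\Xi\cap\Z^d$, where $\Xi$ is a stationary random subset of $\R^d$, or of $\R\times\Z^{d-1}$, whose indicator is continuous in probability. If $\Xi$ satisfies (F1), then (F2) holds with $R_k$ the shift by $1/k$ in the first coordinate. This map is ergodic because its $k$th power is.

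\item \emph{Arbitrary ergodic occlusions.} If $d\ge2$ and such a set $\Xi\subset\R^d$ is merely ergodic, then (F1) holds after almost every rotation $\varrho$ of the grid. In particular it holds if $\Xi$ is isotropic. This is the argument of Pugh and Shub \cite{PS}. The spectral type of the shifts on functions of mean zero has no atom at $0$. For fixed $\xi\ne0$ and $v\ne0$, the set of $\varrho$ with $\xi\cdot\varrho v\in\Z$ is null. By Fubini's theorem, for almost every $\varrho$ no shift by $\varrho v$ has a nonconstant invariant function.

\item \emph{Functions of standard fields.} Every stationary function of an i.i.d.\ field is flexible, being a function of white noise on $\R^d$. So is every stationary function of a stationary Gaussian field on $\R^d$ whose spectral measure charges no affine hyperplane, even if this measure is singular.

\item \emph{Channels with no deterministic part.} If $\Lambda$ has completely positive entropy, its stationary functions of zero entropy are constant, so $\Lambda$ is admissible.
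\end{enumerate}

\begin{theorem}\label{th:main}
Let $\Lambda\subset\Z^d$ be admissible, with density $p$. Then for every measurable $S\subset\T^d$,
$$r(S,\Lambda)=\min(p,|S|).$$
Consequently, Theorems~\ref{th:size} and~\ref{th:opt} hold with $\kappa=\max(|S|-p,0)$, and the signal is a.s.\ determined by the observations if and only if $p\ge|S|$.
\end{theorem}

In the language of sampling theory, for each $S$ with $|S|\le p$ the exponentials $e^{2\pi in\cdot\xi}$, $n\in\Lambda$, are a.s.\ complete in $L^2(S)$. The critical case $|S|=p$ is included.

\begin{proof}
By (\ref{eq:rank}), only the lower bound on the rank needs proof. For a subspace $H$, let $\supp H$ be the set of points at which some element of $H$ is nonzero. We use twice the following consequence of the convolution formula. If $F,G\subset\T^d$ are disjoint closed sets, there is $\epsilon\in(0,1/4]$ such that
\begin{equation}\label{eq:prod}
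f\in B_F,\ g\in B_G\quad\Longrightarrow\quad f\bar g\text{ is summable and has gap }\epsilon.
\end{equation}

\noindent\emph{Step 1: flexible sets.}
Let $\Lambda$ be flexible, and work on a space satisfying (F1) and (F2). Given $s>0$, choose a closed $F$ and an open $O$ with $F\subset S\subset O$ and $|O\setminus F|<s$. Take $\epsilon$ from (\ref{eq:prod}) with $G=\T^d\setminus O$, and $\delta$ from Theorem~\ref{th:gap}. The stationary sets
$$\mathcal A=\supp V(F,\Lambda)\subset\Lambda^c,\qquad\mathcal B=\supp U(O,\Lambda)\subset\Lambda$$
are disjoint. By (F2), there is an ergodic $R$ commuting with the shifts such that $\dens(\mathcal B\,\triangle\,(\mathcal B\circ R))\le\delta$. Put $D_j=\mathcal A\cap(\mathcal B\circ R^j)$.

We show by induction that every $D_j$ is a.s.\ empty. This is true for $j=0$. If it is true for $j-1$, then $\dens D_j\le\delta$. Suppose that $n\in D_j$. There are $f\in B_F$ supported on $\mathcal A$ and $g\in B_G$ supported on $\mathcal B\circ R^j$, both nonzero at $n$. Then $f\bar g$ is a nonzero element of $\ell^2(D_j)$ with gap $\epsilon$. By Theorem~\ref{th:gap}(b), this has probability zero.

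Since $R$ is ergodic,
$$0=\lim_{k\to\infty}\frac1k\sum_{j<k}\dens D_j=\dens\mathcal A\cdot\dens\mathcal B.$$
So $V(F,\Lambda)=0$ or $U(O,\Lambda)=0$. By (\ref{eq:rank}), $r(F,\Lambda)=|F|$ or $r(O,\Lambda)=p$. In either case (\ref{eq:lip}) gives $r(S,\Lambda)\ge\min(p,|S|)-s$. This proves the theorem for flexible sets.

\medskip\noindent\emph{Step 2: an auxiliary set.}
Now let $\Lambda$ be admissible. Put
$$\Lambda^*=\Z^d\setminus\supp V(S,\Lambda),\qquad E=\supp U(S,\Lambda^*).$$
These are stationary functions of $\Lambda$, and $\Lambda^*$ contains both $\Lambda$ and $E$. By definition, $V(S,\Lambda^*)=V(S,\Lambda)$ and $U(S,E)=U(S,\Lambda^*)$. So (\ref{eq:rank}) gives
\begin{equation}\label{eq:flat}
r(S,\Lambda)=r(S,\Lambda^*)=r(S,E)+\dens(\Lambda^*\setminus E).
\end{equation}
The restriction map from $V(S,E)$ to $\ell^2(\Lambda^*\setminus E)$ has kernel $V(S,\Lambda^*)$. By (\ref{eq:rn}) and (\ref{eq:flat}), the closure of its range has dimension $\dens(\Lambda^*\setminus E)$, so the range is dense. The kernel has support $\Z^d\setminus\Lambda^*$. Therefore, a.s.,
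\begin{equation}\label{eq:supp}
\supp V(S,E)=\Z^d\setminus E,\qquad\supp U(S,E)=E.
\end{equation}

\noindent\emph{Step 3: the set $E$ has zero entropy.}
We need a simple case of a theorem of Helson and Lowdenslager \cite{HL}: if a summable $h$ has a gap and vanishes at all points that precede $0$ lexicographically, then $h(0)=0$. Indeed, for small fixed $\xi_2,\dots,\xi_d$, the function $\hat h$ is an absolutely convergent power series in $e^{-2\pi i\xi_1}$. It vanishes on an arc, and hence identically. So the restriction of $h$ to $\{n_1=0\}$ has a gap, and we conclude by induction on $d$.

Choose increasing closed sets $F_k\subset S$ and $G_k\subset\T^d\setminus S$ that exhaust these sets in measure. By (\ref{eq:rank}) and (\ref{eq:lip}), a.s.\ the union of the spaces $V(F_k,E)$ is dense in $V(S,E)$, and the union of the spaces $B_{G_k}\cap\ell^2(E)$ is dense in $U(S,E)$.

Let $E$ and $E'$ be two copies that agree on the lexicographic past of $0$ and are conditionally independent given this past. Suppose that $0\in E'\setminus E$. By (\ref{eq:supp}), for some $k$ there are $f\in B_{F_k}$ vanishing on $E$ and $g\in B_{G_k}$ supported on $E'$, both nonzero at $0$. The product $f\bar g$ vanishes on the past and has a gap by (\ref{eq:prod}), which is impossible. So the past of $E$ a.s.\ determines whether $0\in E$. The entropy of a stationary field is the conditional entropy of its value at $0$ given this past \cite{Conze}, so $E$ has zero entropy.

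By admissibility, $E$ is flexible. Step 1 and (\ref{eq:flat}) now give
$$r(S,\Lambda)\ge\min(\dens E,|S|)+\max(p-\dens E,0)\ge\min(p,|S|).\qedhere$$
\end{proof}

\section{Discussion}

For an admissible channel, the erasure rate alone determines the leading term in the size of the confidence set. The erased columns of the Introduction show that some condition such as (F1) is needed. The reconstruction for $p\ge|S|$ is linear, so it also applies to non--Gaussian signals with the same covariance.

We have not proved the sharp formula under (F1) alone, and we do not know whether it holds in that generality for $d\ge2$. Under (F1) alone, Theorem~\ref{th:gap}(b) still gives exact recovery when the spectrum omits a cube and the erasure rate is below a threshold that depends only on $d$ and the size of the cube. The threshold given by the proof is surely far from the best one.

Two further questions are natural. One is to find the next term in (\ref{eq:size}), which depends on the behaviour of $\nu$ near zero and should reflect the memory of the channel. The other is to treat vector--valued signals, such as colour images, whose components may be erased separately.

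\begin{thebibliography}{99}

\bibitem{BFLT} S.~Bertolini, E.~Florit-Simon, L.~Liehr, M.~A.~Taylor. Universal completeness of exponentials. arXiv:2609.20805, 2026.

\bibitem{Conze} J.-P.~Conze. Entropie d'un groupe ab\'elien de transformations. \emph{Z. Wahrsch. Verw. Gebiete} 25:11--30, 1972.

\bibitem{GK} B.~C.~Geiger, T.~Koch. On the information dimension of stochastic processes. \emph{IEEE Trans. Inform. Theory} 65:6496--6518, 2019.

\bibitem{Ghosh} S.~Ghosh. Determinantal processes and completeness of random exponentials: the critical case. \emph{Probab. Theory Related Fields} 163:643--665, 2015.

\bibitem{GS} U.~Grenander, G.~Szeg\H o. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{HL} H.~Helson, D.~Lowdenslager. Prediction theory and Fourier series in several variables. \emph{Acta Math.} 99:165--202, 1958.

\bibitem{Jaffard} S.~Jaffard. Contr\^ole interne exact des vibrations d'une plaque rectangulaire. \emph{Portugal. Math.} 47:423--429, 1990.

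\bibitem{Kahane} J.-P.~Kahane. Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires. \emph{Ann. Sci. \'Ecole Norm. Sup.} 79:93--150, 1962.

\bibitem{Komornik} V.~Komornik. On the exact internal controllability of a Petrowsky system. \emph{J. Math. Pures Appl.} 71:331--342, 1992.

\bibitem{Landau} H.~J.~Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117:37--52, 1967.

\bibitem{Levinson} N.~Levinson. \emph{Gap and Density Theorems}. American Mathematical Society, 1940.

\bibitem{Luck} W.~L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4:455--481, 1994.

\bibitem{Lyons} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES} 98:167--212, 2003.

\bibitem{MM} B.~Matei, Y.~Meyer. Simple quasicrystals are sets of stable sampling. \emph{Complex Var. Elliptic Equ.} 55:947--964, 2010.

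\bibitem{MV} H.~L.~Montgomery, R.~C.~Vaughan. \emph{Multiplicative Number Theory I: Classical Theory}. Cambridge University Press, 2007.

\bibitem{OU} A.~Olevskii, A.~Ulanovskii. Universal sampling and interpolation of band-limited signals. \emph{Geom. Funct. Anal.} 18:1029--1052, 2008.

\bibitem{PS} C.~Pugh, M.~Shub. Ergodic elements of ergodic actions. \emph{Compositio Math.} 23:115--122, 1971.

\bibitem{RR} B.~Ryabko, D.~Ryabko. Confidence sets in time-series filtering. arXiv preprint, 2010; \emph{Proc. IEEE ISIT}, 2011.

\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.} 12:121--127, 2005.

\bibitem{TVCS} A.~Tulino, S.~Verd\'u, G.~Caire, S.~Shamai. The Gaussian erasure channel. \emph{Proc. IEEE ISIT}, 2007.

\end{thebibliography}

\end{document}
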